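\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\lE}{\underline{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Optimal sampling for lower expectations]{Computing expectations with p-boxes and credal sets: the optimal choice of points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lower expectation over a continuous space has to be computed from finitely many values of the function, and the right places to evaluate it depend on the unknown extremizing distribution. We compare one simple sampling algorithm with methods that are designed for the Lipschitz function at hand and only have to guarantee their answer. For p-boxes, and for all random sets with connected focal sets, the algorithm matches the best such method up to constant factors, for every function and every accuracy. For an arbitrary credal set, it is within a constant factor of the best discretization and within a logarithmic factor of the best method, and no algorithm can avoid this logarithm. We also determine the optimal number of evaluations, with its exact asymptotic constant for regular univariate p-boxes. Mixed strategies and smoother functions are treated by the same means.
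\end{abstract}
\maketitle

\section{Introduction}

When the available information does not single out one probability distribution, one can work with the set of all distributions compatible with it, called a credal set~\cite{Walley}. The expectation of a function $h$ is then replaced by a lower and an upper expectation, on which risk assessments and decisions are based. A model of this kind that is common in applications is the p-box, given by two bounds on a cumulative distribution~\cite{Ferson}.

On a continuous space, $h$ can be evaluated at finitely many points only, and each evaluation may be a long simulation. Utkin and Destercke~\cite{UD} studied univariate p-boxes through linear programming and through random sets, and described extremizing distributions when the extrema of $h$ are known. They asked how best to choose the points or the levels of a discretization. They also left open the cases of other models, of several variables and of mixed strategies. The literature offers discretization schemes~\cite{Tonon,Obermeier,Troffaes09}, surrogate models~\cite{Schobi}, Monte Carlo estimators~\cite{Troffaes18,Decadt}, and sharp bounds from a given list of evaluations~\cite{Sullivan}, but we know of no choice of points that has been proved optimal. The difficulty is that good points depend on the extremizing distribution, which itself depends on $h$.

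More is known for two extreme models. With the vacuous model, the problem is global minimization, for which the classical algorithm is due to Piyavskii and Shubert~\cite{Piyavskii,Shubert,Bouttier}. The number of evaluations needed for a given Lipschitz function was determined by Hansen, Jaumard and Lu in dimension one~\cite{Hansen}, up to a logarithm by Bachoc, Cesari and Gerchinovitz in higher dimension~\cite{Bachoc}, and up to a constant by Zhao~\cite{Zhao}. With a precise model, the problem is integration. Its adaptive complexity on an interval was found by Baran, Demaine and Katz~\cite{Baran}. Choosing nodes is then closely related to quantization~\cite{GL}, where sampling according to distance is known to be nearly optimal~\cite{AV,ADK}.

In this paper, we treat all the models lying between these two. Let $N(\eps)$ be the least number of values of $h$ that determine its lower expectation to within $\eps$, the points being chosen by someone who already knows $h$. Our algorithm does not know $h$. It computes the extremizing distribution for the lowest function compatible with the data, and draws the next point from this distribution, weighted by the distance to the previous points. Assuming that the known Lipschitz bound is not exactly attained, we prove the following.
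\begin{itemize}
\item For p-boxes, including multivariate p-boxes combined as random sets, the algorithm reaches accuracy $C\eps$ with at most $CN(\eps)$ evaluations on average. The constant depends only on the dimension and on the margin in the Lipschitz bound (Proposition~\ref{prop:rs}).
\item For every credal set, it is within a constant factor of the best discretized linear program. It is also within a factor $O(\log(1/\eps))$ of $N(\eps)$, and attains every polynomial rate that $N$ attains (Propositions~\ref{prop:lp} and~\ref{prop:all}).
\item For some credal sets on $[0,1]$, every algorithm loses a factor of order $\log(1/\eps)$ (Proposition~\ref{prop:log}).
\end{itemize}
The price of not knowing the behaviour of $h$ is thus bounded for p-boxes, and exactly logarithmic for credal sets in general.

Section~\ref{sec:statement} states the problem and the algorithm. Section~\ref{sec:number} computes $N(\eps)$. We then analyse the algorithm in increasing generality: p-boxes in Section~\ref{sec:pbox}, arbitrary credal sets in Section~\ref{sec:general}, and mixed strategies and smoother functions in Section~\ref{sec:ext}.

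\section{General problem statement}\label{sec:statement}

Let $(\X,\rho)$ be a compact metric space of diameter $\varrho>0$, and let $\M$ be a non-empty, convex and weakly compact set of Borel probabilities on $\X$. We write $P(f)=\int f\dd P$ and
\[
\lE(f)=\inf_{P\in\M}P(f),\qquad \Delta(P)=P(h)-\lE(h).
\]
A distribution with $\Delta(P)=0$ is called extremizing. Upper expectations are obtained by changing $h$ into $-h$. Passing to the closed convex hull of a set of probabilities does not alter lower expectations of continuous functions. The setting therefore includes conditioned p-boxes, clouds, and multivariate p-boxes under any assumption of dependence or independence. Balls are closed, and minimizers are always chosen measurably.

\subsection{Guaranteed bounds}

After rescaling, we suppose that $h$ is known to be $1$-Lipschitz. Let $\theta\le1$ be a Lipschitz constant of $h$, which the algorithm does not know. Fix also $K\ge1$ with $K>\theta$.

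A method evaluates a function at points chosen adaptively, and possibly at random. We call it \emph{$K$-guaranteed with accuracy $\eps$} if, on every $K$-Lipschitz function, it stops almost surely, and whenever it stops it returns an interval of length at most $\eps$ containing the lower expectation. These methods will be our competitors. The main case is $K=1$ and $\theta<1$, where they solve the same problem as our algorithm. Larger values of $K$ will give bounds that do not depend on the dimension.

For a finite non-empty set $S\subset\X$, put $D_S(x)=\min_{z\in S}\rho(x,z)$ and
\[
h^-_{S,K}(x)=\max_{z\in S}\,\bigl(h(z)-K\rho(x,z)\bigr),\qquad
h^+_{S,K}(x)=\min_{z\in S}\,\bigl(h(z)+K\rho(x,z)\bigr).
\]
These are the lowest and the highest $K$-Lipschitz functions equal to $h$ on $S$. They satisfy
\begin{equation}\label{eq:env}
(K-\theta)D_S\le h-h^-_{S,K}\le(K+\theta)D_S,\qquad 0\le h^+_{S,K}-h\le(K+\theta)D_S .
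\end{equation}
We define
\[
W_K(S)=\lE(h^+_{S,K})-\lE(h^-_{S,K}),\qquad N_K(\eps)=\min\{|S|:W_K(S)\le\eps\}.
\]
A method that stops after evaluating $h$ on $S$ would give the same answer on $h^-_{S,K}$ and on $h^+_{S,K}$. Hence \emph{every $K$-guaranteed method with accuracy $\eps$ makes at least $N_K(\eps)$ evaluations of $h$}, even if it was designed for this $h$.

\subsection{Linear programming view}

A \emph{discretization} with $n$ cells is a Borel partition $C_1,\dots,C_n$ of $\X$, together with balls $B(z_j,r_j)\supset C_j$. It encloses $\lE(h)$ between the two values
\begin{equation}\label{eq:lp}
\inf_{P\in\M}\ \sum_{j=1}^n\bigl(h(z_j)\pm Kr_j\bigr)P(C_j).
\end{equation}
For a p-box cut into intervals, these are guaranteed forms of the linear programs of~\cite{UD}. We denote by $M_K(\eps)$ the least number of cells for which the two values differ by at most $\eps$.

The algorithm that we propose is the following. At step $t$, we write $D_t=D_S$ and $h_t^-=h^-_{S,1}$ for $S=\{x_1,\dots,x_t\}$.
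\begin{enumerate}
\item Choose any point $x_1$ and set $t=1$.
\item Evaluate $h(x_t)$. Find $P_t\in\M$ minimizing $P(h_t^-)$, and put $\delta_t=P_t(D_t)$.
\item If $2\delta_t\le\eps$, stop and return $[P_t(h_t^-),\,P_t(h_t^-)+2\delta_t]$.
\item Otherwise draw $x_{t+1}$ from the distribution $D_t\dd P_t/\delta_t$, increase $t$, and go to step~2.
\end{enumerate}
We denote by $T(\eps)$ its expected number of evaluations. Only the cost is random: Lemma~\ref{lem:basic} shows that the returned interval is always correct. For the vacuous model, $P_t$ can be taken to be a point mass, and the points are those of Piyavskii and Shubert. For a precise model, step~4 is the seeding rule of $k$-means++~\cite{AV}, with distances in place of their squares.

\subsection{Random set view}

Let $\Gamma$ be a measurable map from a probability space $(\Omega,\mu)$ to the non-empty compact subsets of $\X$, called focal sets. Its credal set is the closed convex hull of the laws of its measurable selections. For continuous $f$, we have
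\begin{equation}\label{eq:rs}
\lE(f)=\int_\Omega\ \min_{x\in\Gamma(\gamma)}f(x)\dd\mu(\gamma).
\end{equation}
A p-box $[\underline F,\overline F]$ corresponds to Lebesgue measure on $[0,1]$ and to the intervals
\[
A_\gamma=[a_*(\gamma),a^*(\gamma)]=[\overline F^{-1}(\gamma),\underline F^{-1}(\gamma)],
\]
see~\cite[Section~2.2]{UD}. Several p-boxes are combined by taking products of such intervals. The measure $\mu$ is then any fixed copula, the uniform one giving random set independence.

For a random set, we take for $P_t$ the law of $y_t(\gamma)$, a minimizer of $h_t^-$ on $\Gamma(\gamma)$. Step~4 becomes a rule for choosing levels: draw $\gamma$ with $\mu$-density $D_t(y_t(\gamma))/\delta_t$, and evaluate $h$ at the single point $y_t(\gamma)$.

\subsection{Two lemmas}

\begin{lemma}\label{lem:basic}
Let $\eps\ge0$.
\begin{enumerate}
\item[(a)] If $W_K(S)\le\eps$, then $(K-\theta)P(D_S)\le\eps+\Delta(P)$ for all $P\in\M$.
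\item[(b)] If $4K\,P(D_S)\le\max(\eps,\Delta(P))$ for all $P\in\M$, then $W_K(S)\le\eps$.
\item[(c)] At every step, $P_t(h_t^-)\le\lE(h)\le P_t(h)\le P_t(h_t^-)+2\delta_t$. In particular, $\Delta(P_t)\le2\delta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use~\eqref{eq:env}. For (a),
\[
\lE(h)-\eps\le\lE(h^-_{S,K})\le P(h)-(K-\theta)P(D_S).
\]
For (b), every $P$ satisfies
\[
P(h^-_{S,K})\ge\lE(h)+\Delta(P)-\tfrac12\max(\eps,\Delta(P))\ge\lE(h)-\eps/2,
\]
while an extremizing $P$ satisfies $P(h^+_{S,K})\le\lE(h)+\eps/2$. Part (c) follows from $h-2D_t\le h_t^-\le h$ and from the choice of $P_t$.
\end{proof}

Let $\Lambda(\kappa)$ be the supremum, over $u>0$, of the number of points at mutual distances at least $u$ that a ball of radius $\kappa u$ can contain. In every metric space,
\[
\Lambda(\kappa)=1\quad\text{for }\kappa<1/2 .
\]
If $\X$ lies in a normed space of dimension $d$, a comparison of volumes gives $\Lambda(\kappa)\le(1+2\kappa)^d$. We call $R=D_t(x_{t+1})$ the \emph{clearance} of the draw $x_{t+1}$. It is almost surely positive.

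\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] A ball of radius $\lambda$ contains at most $\Lambda(\kappa)$ draws whose clearance satisfies $\kappa R\ge\lambda$.
\item[(b)] Suppose that each draw receives a non-negative score with conditional mean at least $1/2$ given the past. If the sum of the scores never exceeds $\Sigma$, then the expected number of draws is at most $2\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The draws in (a) are distinct and at mutual distances at least $\lambda/\kappa$. In (b), the expected total score is at least half the sum over $t$ of the probabilities that a $t$-th draw takes place.
\end{proof}

\section{How many evaluations are needed}\label{sec:number}

\subsection{Univariate p-boxes}

In the setting of~\cite{UD}, the best choice of points can be described exactly.

\begin{proposition}\label{prop:sharp}
Let $\X$ be a compact interval. Suppose that $a_*$ and $a^*$ are $C^1$ on $[0,1]$ with positive derivatives, and that $a_*<a^*$ on $(0,1)$. Suppose that $h$ is $C^1$ with $|h'|<1$, has finitely many critical points, and has a unique minimizer $y^*(\gamma)$ on $A_\gamma$ for almost every $\gamma$. Let $p$ be the density of the absolutely continuous part of the law $P^*$ of $y^*$. Then
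\[
\lim_{\eps\to0}\eps N_1(\eps)=\frac{J^2}{2},\qquad\text{where}\quad J=\int_\X\sqrt{p(x)\bigl(1-h'(x)^2\bigr)}\dd x .
\]
\end{proposition}

\begin{proof}[\textbf{Proof using random sets}]
It suffices to show that $n\inf_{|S|\le n}W_1(S)\to J^2/2$. Let $O_*$ be the set of points $a_*(\gamma)$, $0<\gamma<1$, that are the unique minimizer on $A_\gamma$ and have $h'>0$. Define $O^*$ likewise with $a^*$ and $h'<0$. By continuity, these sets are open, and they are disjoint. For almost every other level, $y^*(\gamma)$ is a critical point. So $P^*$ consists of finitely many atoms and of a bounded density $p$, equal to $\overline F'$ on $O_*$, to $\underline F'$ on $O^*$, and to zero elsewhere.

Write $h^\pm=h^\pm_{S,1}$ and $g(\gamma)=\min_{A_\gamma}h^+-\min_{A_\gamma}h^-\ge0$, so that $W_1(S)=\int_0^1g$.

\textbf{Step (1): a local computation.} Suppose that $S$ contains the ends of $\X$ and cuts it into cells of length $O(1/n)$. Let $I$ be a compact interval in $O_*$; the case of $O^*$ is symmetric. We show that
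\begin{equation}\label{eq:local}
\int_Ig(\overline F(x))\dd x\ \ge\ \sum_{\text{cells in }I}\frac{\ell^2-\iota^2}{2}-O(n^{-2}),
\end{equation}
where $\ell$ is the length of a cell and $\iota$ is the increment of $h$ on it. We also show that equality holds, up to $O(n^{-2})$, if the ratios of consecutive lengths tend uniformly to $1$.

Fix $b>\max I$ such that $h'>0$ on $[\min I,b]$. Let $x=a_*(\gamma)\in I$. As $h^\pm=h+O(1/n)$, the minimizers of $h^\pm$ on $A_\gamma$ and on $[x,b]$ tend to $x$, uniformly on $I$. For large $n$, the two minima are therefore equal, and
\[
g(\gamma)=(h^+-h^-)(x)+G^-(x)-G^+(x),\qquad G^\pm(x)=h^\pm(x)-\min_{[x,b]}h^\pm .
\]
The integral of $h^+-h^-$ over a cell is $(\ell^2-\iota^2)/2$.

Each function $G=G^\pm$ is non-negative and $O(1/n)$. Where it is positive, it has the same slope, $1$ or $-1$, as $h^\pm$. Since $\int_IGG'=O(n^{-2})$, the integral of $G$ over $I$ is twice its integral over the descending pieces, up to $O(n^{-2})$. A descending piece of length $l$ ending at $v$ contributes $l^2/2+lG(v)$. In each cell, $h^+$ and $h^-$ have one descending piece each, of the same length $(\ell-\iota)/2$. The piece of $h^+$ ends at a point of $S$, where $G^+=0$ because $h^+\ge h$ and $h$ increases. This proves~\eqref{eq:local}.

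The piece of $h^-$ in a cell $[z,z']$ ends at height $(h(z)+h(z')-\ell)/2$. If the ratios of consecutive lengths tend to $1$, these heights increase from one cell to the next for large $n$. Then $G^-$ also vanishes at the ends of its descending pieces, which gives equality.

\textbf{Step (2): lower bound.} Given $n$ points and $\eta>0$, add $\lceil\eta n\rceil$ equally spaced points, including the ends of $\X$. This does not increase $W_1$. Take finitely many disjoint compact intervals $I_j\subset O_*\cup O^*$. Let $n_j$ be the number of cells in $I_j$, and put $c_j=\min_{I_j}p\cdot\min_{I_j}(1-h'^2)$. By~\eqref{eq:local} and two applications of the Cauchy--Schwarz inequality,
\[
W_1\ \ge\ \sum_j\frac{c_j(|I_j|-o(1))^2}{2n_j}-O(n^{-2})\ \ge\ \frac{\bigl(\sum_j\sqrt{c_j}\,|I_j|\bigr)^2-o(1)}{2(1+\eta)n}.
\]
The sum $\sum_j\sqrt{c_j}\,|I_j|$ can be made as close to $J$ as we wish, and $\eta$ is arbitrary.

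\textbf{Step (3): upper bound.} Place the points at the quantiles of order $i/(n-1)$ of a continuous positive probability density $\varphi$. The cell at $x$ has length $(1+o(1))/(n\varphi(x))$, so equality holds in~\eqref{eq:local} on each $I_j$. For any other level, $g(\gamma)\le2D_S(y)$, where $y$ minimizes $h^-$ on $A_\gamma$. Hence $ng(\gamma)$ is bounded, and its upper limit is at most $1/\varphi(y^*(\gamma))$ almost everywhere. Apply Fatou's lemma, and then let the intervals $I_j$ become short and exhaust $O_*\cup O^*$ in measure. We obtain
\[
\limsup_{n\to\infty}\,nW_1(S)\le\int_\X\frac{p\,(1-h'^2)}{2\varphi}\dd x+\sum_{z\text{ atom}}\frac{P^*(\{z\})}{\varphi(z)} .
\]
Take $\varphi$ proportional to a continuous function that is at least $\eta$, is close in $L^1$ to $\eta+\sqrt{p(1-h'^2)}$, and is very large at the atoms. As $\eta\to0$, the right-hand side can be brought arbitrarily close to $J^2/2$.
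\end{proof}

Utkin and Destercke recommend sampling first of all near the local minima, where the atoms are. The proof confirms that the points should be very dense there, but shows that, when $J>0$, a vanishing fraction of them is enough. The others should go where the extremizing distribution follows a bound of the p-box, with density proportional to $\sqrt{p(1-h'^2)}$.

\begin{example}\label{ex:one}
Let $\overline F$ and $\underline F$ be uniform on $[0,1]$ and on $[2,3]$, so that $A_\gamma=[\gamma,\gamma+2]$. Let $h(x)=(x-1/2)^2/10$. The extremizing distribution has an atom at $1/2$ and density $1$ on $(1/2,1)$. Hence $J=\int_0^{1/2}\sqrt{1-u^2/25}\dd u$ and $\eps N_1(\eps)\to0.1245\ldots$ All but a vanishing fraction of the points can be taken in $(1/2,1)$.
\end{example}

\subsection{Arbitrary credal sets}

The quantization number $Q(P,\delta)$ is the least cardinality of a set $S\subset\X$ with $P(D_S)\le\delta$. Put
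\[
Q_\eps(\delta)=\max\{Q(P,\delta):P\in\M,\ \Delta(P)\le\eps\}.
\]
The next proposition says that a lower expectation is as hard to guarantee as an ordinary expectation under the most spread out of its nearly extremizing distributions.

\begin{proposition}\label{prop:formula}
For every credal set and every $\eps>0$,
\[
Q_\eps\Bigl(\frac{2\eps}{K-\theta}\Bigr)\ \le\ N_K(\eps)\ \le\ 2\,Q_\eps\Bigl(\frac{\eps}{20K}\Bigr).
\]
\end{proposition}

\begin{proof}[\textbf{Proof using linear programming}]
The first inequality follows from Lemma~\ref{lem:basic}(a). For the second, put $\delta=\eps/(20K)$ and $n=Q_\eps(\delta)$. The set $\M_\eps=\{P\in\M:\Delta(P)\le\eps\}$ is convex and compact. The function $P(D_S)$ is continuous on $\M_\eps\times\X^n$ and affine in $P$. By the minimax theorem, there is a probability $\nu$ on $\X^n$ such that the continuous function $u(x)=\int D_S(x)\dd\nu(S)$ satisfies $P(u)\le\delta$ for all $P\in\M_\eps$.

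We round $\nu$ by the filtering argument of Lin and Vitter~\cite{LV}. Choose successively $z_j$ minimizing $u$ on the compact set
\[
\{x:\rho(x,z_i)\ge4u(x)+\delta\text{ for all }i<j\},
\]
as long as this set is not empty. The values $u(z_j)$ do not decrease, so the balls $B(z_j,2u(z_j))$ are disjoint. By Markov's inequality, each of them meets the random set $S$ with probability at least $1/2$. The construction therefore ends with a set $Z$ of at most $2n$ points, and $D_Z\le4u+\delta$. Thus $4K\,P(D_Z)\le\eps$ on $\M_\eps$.

If $\Delta(P)>\eps$, mix $P$, with weight $\eps/\Delta(P)$, with an extremizing distribution. The mixture lies in $\M_\eps$, whence $4K\,P(D_Z)\le\Delta(P)$. Lemma~\ref{lem:basic}(b) concludes the proof.
\end{proof}

\begin{example}\label{ex:two}
Take $d$ variables, each with the p-box of Example~\ref{ex:one}. Let $\M$ be any credal set on $[0,3]^d$ that has its marginals in this p-box and contains all their products. For $0\le k\le d$, put $x'=(x_i-3/2)_{i>k}$ and
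\[
h(x)=c\,(x_1+\dots+x_k+|x'|^2),
\]
with $c>0$ small. The uniform law on $[0,1]^k\times[3/2,3/2+\sqrt\eps]^{d-k}$ has $\Delta\le\eps$. By a volume count, it needs at least of the order of $\eps^{-(d+k)/2}$ points at accuracy $O(\eps)$. Conversely, $\Delta(P)\ge cP(|x'|^2)$ for all $P$. So Lemma~\ref{lem:basic}(b) applies to a grid whose local spacing is a small multiple of $\eps+|x'|^2$, and this grid has $O(\eps^{-(d+k)/2})$ points. Thus $N_1(\eps)$ has order $\eps^{-(d+k)/2}$.
\end{example}

\section{The case of p-boxes}\label{sec:pbox}

The points of Section~\ref{sec:number} were built from the extremizing distributions. We now show that nothing but constants is lost when these are unknown. No regularity of the p-box is assumed, and $h$ may have any number of extrema.

\begin{proposition}\label{prop:rs}
Let $\M$ be given by a random set with connected focal sets, for instance by a univariate or multivariate p-box. Suppose that $\beta=1-\theta>0$. Then, for all $K\ge1$ and $\eps>0$,
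\[
T\Bigl(\frac{280\,\eps}{\beta}\Bigr)\ \le\ 1+4\,\Lambda\Bigl(\frac{1152}{\beta^3K}\Bigr)\,N_K(\eps).
\]
In particular, $T(280\eps/\beta)\le C(d,\theta)N_1(\eps)$ in dimension $d$. For $K>2304/\beta^3$, the bound is $1+4N_K(\eps)$ in every compact metric space.
\end{proposition}

\begin{proof}[\textbf{Proof using random sets}]
Fix $S$ with $|S|=N_K(\eps)$ and $W_K(S)\le\eps$, and put $\kappa=1152/(\beta^3K)$. We construct at most $2|S|$ balls, independent of the run. We then show that each draw has probability at least $1/2$ of falling in one of them whose radius is at most $\kappa$ times its clearance. Lemma~\ref{lem:count} then gives the result.

\textbf{Step (1): the balls.} Let $y^*(\gamma)$ minimize $h$ on $\Gamma(\gamma)$. Put
\[
e(\gamma)=h(y^*(\gamma))-\min_{\Gamma(\gamma)}h^-_{S,K}\ \ge0 .
\]
By~\eqref{eq:rs}, $\int e\dd\mu\le\eps$. We omit $\gamma$ from now on. For $y\in\Gamma$, put $\tau(y)=e+h(y)-h(y^*)$. Since $K-\theta\ge\beta K$, Equation~\eqref{eq:env} gives
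\begin{equation}\label{eq:tau}
\beta K\,D_S(y)\le\tau(y)\qquad(y\in\Gamma).
\end{equation}
Let $c=c(\gamma)$ be a point of $S$ nearest to $y^*$, so that $\rho(y^*,c)\le e/(\beta K)$. For $z\in S$, let $\bar e_z$ be the conditional mean of $e$ given $c=z$, or $0$ if this event is null. Write $\bar e=\bar e_{c}$ and $b=16/\beta$.

Order $S$ as $z_1,z_2,\dots$, each point being farthest from the preceding ones~\cite{Gonzalez}. For $j\ge2$, let $\lambda_j$ be the distance from $z_j$ to the preceding points. The sequence $(\lambda_j)$ does not increase. Our balls are
\[
B_j=B\Bigl(z_j,\frac{24\lambda_j}{\beta}\Bigr)\quad(j\ge2),\qquad
B'_z=B\Bigl(z,\frac{9b\,\bar e_z}{\beta K}\Bigr)\quad(z\in S).
\]

\textbf{Step (2): a consequence of connectedness.} \emph{Let $y\in\Gamma$ and $u>0$. Suppose that $u\ge8\tau(y)/(\beta K)$ and that $\Gamma$ has a point at distance at least $u$ from $y$. Then some $B_j$ contains $B(y,u)$ and has radius at most $48u/\beta^2$.}

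By~\eqref{eq:tau}, there is $z\in S$ with $\rho(y,z)\le u/8$. As $\Gamma$ is connected, it has a point $y'$ with $\rho(y,y')=u$. By the definition of $e$, there is $z'\in S$ such that
\[
h(z')-K\rho(y',z')\ \ge\ h(y^*)-e\ =\ h(y)-\tau(y).
\]
With $a=\rho(y,z')$, this gives $K|a-u|\le\theta a+\tau(y)$, and so $|a-u|\le\theta a+u/8$. Hence
\[
\frac{7u}{16}\le a\le\frac{9u}{8\beta},\qquad\text{and}\qquad\rho(z,z')>\frac u4 .
\]
Every point of $S$ is within $u/8$ of the set $\{z_1\}\cup\{z_j:\lambda_j>u/8\}$. So $z$ and $z'$ are within $u/8$ of two \emph{distinct} points of this set. These two points are at distances at most $u/4$ and $5u/(4\beta)$ from $y$. The later of them in our order, say $z_j$, thus satisfies
\[
u/8<\lambda_j\le2u/\beta,\qquad\rho(y,z_j)\le2u/\beta .
\]
Therefore $B(y,u)\subset B(z_j,3u/\beta)\subset B_j$, and the radius of $B_j$ is at most $48u/\beta^2$.

\textbf{Step (3): good levels.} Consider a step $t$ at which a draw takes place, so that $\delta_t>140\eps/\beta$. For each level, put $R=D_t(y_t)$ and $w=\rho(y_t,y^*)$. We have
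\[
h(y_t)-2R\ \le\ h_t^-(y_t)\ \le\ h_t^-(y^*)\ \le\ h(y^*)-\beta D_t(y^*),
\]
and consequently
\begin{equation}\label{eq:two}
h(y_t)-h(y^*)\le2R,\qquad\beta D_t(y^*)\le2R .
\end{equation}
Call a level \emph{good} if it lies in none of the sets
\[
E_1=\{be>R\},\qquad E_2=\{b\bar e>R\},\qquad E_3=\{w\le R/2,\ e>b\bar e\}.
\]
The integrals of $R$ over $E_1$ and over $E_2$ are each at most $b\eps$.

We treat $E_3$ as in the analysis of adaptive sampling in~\cite{ADK}. On $E_3$, the inequality $R\le D_t(y^*)+w$ gives $R\le2D_t(y^*)\le2D_t(c)+2e/\beta$. Given $c$, the event $e>b\bar e$ has probability at most $1/b$. Moreover, $\int D_t(c)\dd\mu\le(2\delta_t+\eps)/\beta$ by~\eqref{eq:two}. Thus
\[
\int_{E_3}R\dd\mu\le\frac{2(2\delta_t+\eps)}{\beta b}+\frac{2\eps}{\beta}=\frac{\delta_t}{4}+\frac\eps8+\frac{2\eps}\beta .
\]
The three integrals add up to at most $\delta_t/4+35\eps/\beta\le\delta_t/2$. Since levels are drawn with density $R/\delta_t$, the drawn level is good with probability at least $1/2$.

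\textbf{Step (4): a good level falls in a small ball.} Consider a good level, and put $u_0=24R/(\beta K)$. Three cases can occur.

\textbf{Case A:} $w\ge u_0$. By~\eqref{eq:two}, $\tau(y_t)\le e+2R\le3R$. Step~(2) applies with $y=y_t$ and $u=u_0$. So $y_t$ lies in a ball $B_j$ of radius at most $48u_0/\beta^2=\kappa R$.

\textbf{Case B:} $8e/(\beta K)<w<u_0$. As $\tau(y^*)=e$, Step~(2) applies with $y=y^*$ and $u=w$. Since $y_t\in B(y^*,w)$, we reach the same conclusion.

\textbf{Case C:} $w\le8e/(\beta K)$. Then $w\le be/2\le R/2$. The level is not in $E_3$, so $e\le b\bar e$. Hence
\[
\rho(y_t,c)\le\frac{9e}{\beta K}\le\frac{9b\bar e}{\beta K}\le\frac{9R}{\beta K}.
\]
So $y_t$ lies in $B'_c$, whose radius is at most $\kappa R$.
\end{proof}

Compactness of $\X$ only served to make the integrals finite. With~\eqref{eq:rs} as the definition of $\lE$, the proposition also holds on $\mathbb R^d$ for p-boxes whose bounds have finite means, such as the exponential p-box of~\cite{UD}. Without a margin in the Lipschitz bound, logarithmic losses are known to occur already for integration on an interval~\cite{Baran}.

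\section{General credal sets}\label{sec:general}

Multivariate p-boxes under strong independence or unknown dependence are in general not random sets. For these and all other models, we use the linear programming view.

\subsection{Comparison with the best discretization}

\begin{proposition}\label{prop:lp}
For every credal set and every $\eps>0$,
\[
T(\eps)\le1+2\,\Lambda\Bigl(\frac{8}{K-\theta}\Bigr)\,M_K(\eps).
\]
In particular, $T(\eps)\le1+2M_{18}(\eps)$ for every $1$-Lipschitz function on every compact metric space.
\end{proposition}

\begin{proof}[\textbf{Proof using linear programming}]
Take a best discretization, and let $r(x)=r_j$ on $C_j$. The upper step function in~\eqref{eq:lp} is at least $h$, and the lower one is at most $h-(K-\theta)r$. As in Lemma~\ref{lem:basic}(a), we get $(K-\theta)P(r)\le\eps+\Delta(P)$ for all $P\in\M$. When a draw takes place, $\eps<2\delta_t$, so Lemma~\ref{lem:basic}(c) gives $P_t(r)\le4\delta_t/(K-\theta)$.

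Put $\kappa=8/(K-\theta)$. The drawn point $x$ satisfies $\kappa D_t(x)<r(x)$ with probability at most $P_t(r)/(\kappa\delta_t)\le1/2$. Each cell contains at most $\Lambda(\kappa)$ of the other draws, and Lemma~\ref{lem:count} applies.
\end{proof}

The idea of charging a fixed proportion of random choices to an unknown optimal solution goes back at least to Pitt's vertex cover algorithm~\cite{Pitt}.

\subsection{Comparison with all methods}

A set of points can be more economical than a discretization, since one point gives information at all distances from it. The following lemma accounts for this. We state it with an exponent $s$, which will be needed in Section~\ref{sec:ext}.

\begin{lemma}\label{lem:scales}
Let $s\ge1$. Consider any procedure that draws $x_{t+1}$ from $D_t^s\dd P_t/\delta_t$, where $P_t$ depends on the past and $\delta_t=P_t(D_t^s)$. Let $A>0$ and $m\ge1$, and fix finite non-empty sets $S_0,\dots,S_{m-1}$. Suppose that, at every draw,
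\[
P_t(D_{S_k}^s)\le A2^k\delta_t\quad(0\le k<m),\qquad\varrho^s\le A2^m\delta_t .
\]
Then the expected number of draws is at most $22\,\Lambda\bigl(4(2A)^{1/s}\bigr)\sum_k|S_k|$.
\end{lemma}

\begin{proof}
Define positive $1$-Lipschitz functions by $r_m=\varrho$ and $r_k=\max(D_{S_k},r_{k+1}/4)$. Then
\[
r_0^s\le\sum_{k<m}4^{-k}D_{S_k}^s+4^{-m}\varrho^s,\qquad\text{so that}\qquad P_t(r_0^s)\le2A\delta_t .
\]
Put $\kappa=2(2A)^{1/s}$. For a draw $x$ with clearance $R$, let $\phi_k=\bigl(1-r_k(x)/(\kappa R)\bigr)_+$. By Jensen's inequality, the conditional mean of $r_0(x)/R$ is at most $\kappa/2$. The score $\phi_0$ therefore has conditional mean at least $1/2$.

To bound the total score, write $\phi_0=\phi_m+\sum_{k<m}(\phi_k-\phi_{k+1})$. By Lemma~\ref{lem:count}(a), at most $\Lambda(\kappa)$ draws have $\phi_m>0$. Now fix $k<m$ and $z\in S_k$, and put $a=r_{k+1}(z)$. Consider the draws $x$ that have $\phi_k>0$ and whose nearest point in $S_k$ is $z$. They satisfy $\rho(x,z)\le r_k(x)<\kappa R$. Hence
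\[
a\le r_{k+1}(x)+\rho(x,z)\le5r_k(x)<5\kappa R,
\qquad
\phi_k-\phi_{k+1}\le\frac{r_{k+1}(x)-r_k(x)}{\kappa R}\le\frac a{\kappa R}.
\]
For $i\ge0$, those with $2^ia\le5\kappa R<2^{i+1}a$ lie in $B(z,2^{i+1}a/5)$, a ball of radius at most $2\kappa R$. There are at most $\Lambda(2\kappa)$ of them, and each contributes at most $5\cdot2^{-i}$. The pair $(k,z)$ thus contributes at most $10\Lambda(2\kappa)$. The total score is at most $11\Lambda(2\kappa)\sum_k|S_k|$, and Lemma~\ref{lem:count}(b) applies.
\end{proof}

\begin{proposition}\label{prop:all}
Let $\eps>0$, and let $m$ be the least positive integer with $2^m\eps\ge K\varrho$. For every credal set,
\[
T(\eps)\ \le\ 1+22\,\Lambda\Bigl(\frac{32}{K-\theta}\Bigr)\sum_{k=0}^{m-1}N_K(2^k\eps).
\]
The sum is at most $mN_K(\eps)$. If $\alpha>0$ and $N_K(\eta)\le a\eta^{-\alpha}$ for all $\eta\le K\varrho$, then for $\eps\le K\varrho$ it is at most $a\eps^{-\alpha}/(1-2^{-\alpha})$.
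\end{proposition}

\begin{proof}
Let $S_k$ attain $N_K(2^k\eps)$. At every draw, Lemma~\ref{lem:basic} gives
\[
(K-\theta)P_t(D_{S_k})\le2^k\eps+2\delta_t\le4\cdot2^k\delta_t .
\]
Also $K\varrho\le2^m\eps<2^{m+1}\delta_t$. Apply Lemma~\ref{lem:scales} with $s=1$ and $A=4/(K-\theta)$.
\end{proof}

\begin{example}
In Example~\ref{ex:two}, the algorithm makes $O(\eps^{-(d+k)/2})$ evaluations on average, which is the optimal order. It is told neither the value of $k$ nor the position of the minima.
\end{example}

\subsection{The logarithm cannot be removed}

We now show that Proposition~\ref{prop:rs} has no counterpart for general credal sets, whatever the algorithm and whatever the constants. Nested clusters play a similar role in lower bounds for online facility location~\cite{Fotakis}.

\begin{proposition}\label{prop:log}
Fix $K\ge1$ and $0<\theta<1$. For every $m\ge1$, there are a credal set on $[0,1]$ with finitely many extreme points, a finite family of $\theta$-Lipschitz functions, and $\eps>0$ with $\log(1/\eps)\le C(K,\theta)\,m$, such that:
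\begin{enumerate}
\item[(a)] $N_K(0)\le11m$ for every function of the family;
\item[(b)] every $1$-guaranteed method with accuracy $\eps$ makes at least $m^2/8$ evaluations on average on some function of the family.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step (1): construction.} Put
\[
n=5m,\qquad q=\frac{\theta}{64K},\qquad\eta_k=\frac{q^{2k}}n,\qquad w_k=\frac{2^{-k}}{1-2^{-m}} .
\]
We use the $2n$ \emph{sites} $c(i,b)=(2i+b)/(2n+2)$, where $1\le i\le n$ and $b\in\{0,1\}$. Let $\sigma$ run through the sequences $(i_1,b_1),\dots,(i_m,b_m)$ whose entries $i_k$ are distinct. Define
\[
y_k=q\sum_{j\le k}b_j\eta_j,\qquad a_k=c(i_k,b_k)+y_{k-1},\qquad\psi_k(x)=\theta\,(\eta_k-|x-a_k|)_+ .
\]
Let $P_\sigma$ give mass $w_k$ to $a_k$, and let $\M$ be the convex hull of all the $P_\sigma$. Put $h_{\sigma,k}=-\sum_{j\le k}\psi_j$. Our family consists of the functions $h_\sigma=h_{\sigma,m}$.

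For $0\le k\le m$, let $V_k$ be the set of points within $2\eta_{k+1}$ of $c+y_k$ for some site $c$. Since $q\le1/64$, the following facts hold.
\begin{itemize}
\item The $2n$ intervals forming $V_0$ are disjoint and lie in $[0,1]$.
\item $V_k\subset V_{k-1}$, and the two values of $b_k$ give disjoint sets $V_k$.
\item For $j\ge k$, the support of $\psi_j$ lies in the interval of $V_{k-1}$ at the site $c(i_j,b_j)$.
\end{itemize}
The tents $\psi_j$ thus have disjoint supports, and $h_{\sigma,k}$ is $\theta$-Lipschitz. Each tent carries at most one atom of any $P_{\sigma'}$. The rearrangement inequality then gives
\begin{equation}\label{eq:value}
\lE(h_{\sigma,k})=P_\sigma(h_{\sigma,k})=-\theta\sum_{j\le k}w_j\eta_j .
\end{equation}
We take $\eps=\theta w_m\eta_m/2$, which has the required size.

\textbf{Step (2): proof of (a).} Let $h=h_\sigma$. Let $S$ consist of the $m$ points $a_k$ and the $2n$ points $c+y_m$. Then $P_\sigma(D_S)=0$. Suppose that $\sigma'$ first differs from $\sigma$ at index $k$. Its first $k-1$ atoms are those of $P_\sigma$. The others have total mass at most $2w_k$ and lie within $2q\eta_k$ of $S$. So
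\[
P_{\sigma'}(D_S)\le4qw_k\eta_k .
\]
These other atoms miss the first $k-1$ tents, and they give mass at most $w_k/2$ to the $k$-th. Hence
\[
\Delta(P_{\sigma'})\ \ge\ \theta\bigl(w_k\eta_k/2-2w_k\eta_{k+1}\bigr)\ \ge\ \theta w_k\eta_k/4\ \ge\ 4K\,P_{\sigma'}(D_S).
\]
This inequality extends to $\M$ by linearity, and Lemma~\ref{lem:basic}(b) gives $W_K(S)=0$.

\textbf{Step (3): proof of (b).} Draw $\sigma$ uniformly. By averaging over the random choices of the method, we may suppose that it is deterministic. Fix $k$, and condition on the first $k-1$ entries of $\sigma$.

For a given $x$ and $j\ge k$, the event $\psi_j(x)\ne0$ prescribes $i_j$ and $b_k,\dots,b_j$. Its probability is at most $2^{-(j-k+1)}/(4m)$. So $h_\sigma(x)\ne h_{\sigma,k-1}(x)$ with probability at most $1/(4m)$, and this never happens outside $V_{k-1}$.

Let $Z$ consist of the first $m$ distinct points of $V_{k-1}$ that the method evaluates when run on $h_{\sigma,k-1}$, or of all of them if there are fewer. With probability at least $3/4$, the two functions agree on $Z$, and then the run on $h_\sigma$ also evaluates all of $Z$. If we had $|Z|<m$, the two runs would then be identical. This is impossible, as the two lower expectations differ by at least $2\eps$ by~\eqref{eq:value}. So $|Z|=m$.

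For at least one value of $b_k$, half of $Z$ or more lies outside $V_k$. With probability at least $1/4$, the run on $h_\sigma$ therefore evaluates at least $m/2$ points of $V_{k-1}\setminus V_k$. These $m$ sets are disjoint, so the expected number of evaluations is at least $m^2/8$.
\end{proof}

\section{Mixed strategies and smoother functions}\label{sec:ext}

\subsection{Mixed strategies}

Let $h=(h_1,\dots,h_l)$ be the utilities of $l$ options, each of them $\theta$-Lipschitz. One evaluation returns all their values at a point. Utkin and Destercke ask for the convex weights $\lambda$ that attain
\[
v(h)=\max_\lambda\ \lE\Bigl(\sum_i\lambda_ih_i\Bigr)=\min_{P\in\M}\ \max_iP(h_i),
\]
the equality being the minimax theorem. For a vector $f$ of functions, read $P(f)$ as $\max_iP(f_i)$, so that $\lE$ becomes $v$. Form the envelopes and step functions componentwise. This defines $\Delta$, $N_K$, $M_K$ and the algorithm for the new problem.

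\begin{proposition}
Propositions~\ref{prop:formula}, \ref{prop:lp} and~\ref{prop:all} hold for $v(h)$ with the same constants, whatever the number of options. When the algorithm stops, any weights $\lambda$ that are optimal for $h_t^-$ satisfy $\lE(\sum_i\lambda_ih_i)\ge v(h)-\eps$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:basic} and the three proofs use only the following properties of $P(f)$. It is monotone in $f$. It increases by $P(u)$ when a scalar function $u$ is added to every component. It is convex and continuous in $P$ when $f$ is continuous. All three hold for $\max_iP(f_i)$. Finally, $\lE(\sum_i\lambda_ih_i)\ge v(h_t^-)\ge v(h)-2\delta_t$ by Lemma~\ref{lem:basic}(c).
\end{proof}

\subsection{Smoother functions}

Let $\X=[0,1]^d$ with the Euclidean distance, let $s>1$, and put $q=\lceil s\rceil-1$. Let $\mathcal H^s$ be the class of $C^q$ functions $f$ whose Taylor polynomials $f_z$ of degree $q$ satisfy
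\[
|f(x)-f_z(x)|\le|x-z|^s\qquad(x,z\in\X).
\]
Define $N^{(s)}(\eps)$ as the least cardinality of a set $S$ such that the lower expectations of all $f\in\mathcal H^s$ equal to $h$ on $S$ lie in an interval of length $\eps$. As before, this is a lower bound for every method guaranteed on $\mathcal H^s$.

\begin{proposition}
There is a method guaranteed on $\mathcal H^s$ with the following property. For every credal set, every $h\in\theta\mathcal H^s$ with $\theta<1$, and every $0<\eps<1$, its expected number of evaluations is at most
\[
C(d,s,\theta)\sum_{k\ge0:\ 2^k\eps<1}N^{(s)}(2^k\eps).
\]
\end{proposition}

\begin{proof}
For each chosen point $z$, take a cube of side $\eta$ in $\X$ containing $z$. Evaluate $h$ on a scaled copy, in this cube, of a fixed set that is unisolvent for polynomials of total degree $q$. Let $I_z$ be the interpolating polynomial. The polynomial $I_z-h_z$ is $O(\eta^s)$ at the nodes, and hence $O(\eta^{s-q})$ on $\X$. Choose $\eta$ so that this is at most $\eps/4$ in absolute value. Then
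\[
h_t^-(x)=\max_{i\le t}\bigl(I_{x_i}(x)-|x-x_i|^s\bigr)-\eps/4
\quad\text{satisfies}\quad h-2D_t^s-\eps/2\le h_t^-\le h .
\]
Let $P_t$ minimize $P(h_t^-)$, and put $\delta_t=P_t(D_t^s)$. Stop if $4\delta_t\le\eps$, and otherwise draw from $D_t^s\dd P_t/\delta_t$. On stopping, $\lE(h)$ lies in $[P_t(h_t^-),P_t(h_t^-)+\eps]$. At every draw, $\eps<4\delta_t$ and $\Delta(P_t)\le4\delta_t$.

It remains to replace Lemma~\ref{lem:basic}(a). By~\cite[Chapter~VI, Theorem~2]{Stein}, there is a function $\widetilde D$, smooth outside $S$, such that
\[
c_1D_S\le\widetilde D\le c_2D_S,\qquad|\partial^\alpha\widetilde D|\le c_\alpha D_S^{1-|\alpha|},
\]
with positive constants independent of $S$. Thus $|\partial^\alpha(\widetilde D^s)|\le CD_S^{s-|\alpha|}$ for $|\alpha|\le q+1$. It follows that $\widetilde D^s$ is $C^q$, with derivatives of order $q$ that are H\"older of exponent $s-q$. Indeed, one uses the bound of order $q+1$ when $|x-y|\le D_S(x)/2$, and the bound of order $q$ at $x$ and at $y$ otherwise.

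A fixed multiple $\psi$ of $\widetilde D^s$ therefore belongs to $\mathcal H^s$, vanishes on $S$, and is at least $cD_S^s$, with $c=c(d,s)>0$. The function $h-(1-\theta)\psi$ belongs to $\mathcal H^s$ and equals $h$ on $S$. If $S=S_k$ attains $N^{(s)}(2^k\eps)$, its lower expectation is thus at least $\lE(h)-2^k\eps$. At every draw, we get
\[
c(1-\theta)P_t(D_{S_k}^s)\le2^k\eps+\Delta(P_t)\le8\cdot2^k\delta_t .
\]
Lemma~\ref{lem:scales} applies, with $m$ the least integer such that $2^m\eps\ge1$, and with $A$ the larger of $4d^{s/2}$ and $8/(c(1-\theta))$.
\end{proof}

\section{Conclusions}

We have determined how many values of a Lipschitz function are needed to guarantee its lower expectation, and have shown that one sampling rule finds suitable points without any knowledge of the extrema of the function. The two views of Utkin and Destercke lead to the same rule, but not to the same guarantee. The linear programming view applies to all credal sets, and loses a logarithm that no algorithm can avoid. The random set view uses the connectedness of focal sets, and loses only constants.

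Two questions remain open.
\begin{itemize}
\item Other models: we do not know whether the logarithm is needed for random sets with disconnected focal sets, or for p-boxes under strong independence. Proposition~\ref{prop:all} shows that it does not affect polynomial rates.
\item Constants: those of Proposition~\ref{prop:rs} are large, and we have made no attempt to optimize them or to measure them experimentally.
\end{itemize}

We close with two remarks on the scope of the results.
\begin{itemize}
\item We count evaluations of $h$, which is appropriate when they dominate the cost. Step~2 of the algorithm computes the lower expectation of an explicit function. For a univariate p-box, this amounts to integrating the sliding minimum of a piecewise linear function, but it can be expensive for other models.
\item Our lower bounds concern intervals that are always correct. Estimators allowed to fail with a small probability solve a different problem, and may need fewer evaluations.
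\end{itemize}

\end{document}
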